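# Conditioning and Finite-Precision Termination of a Nonnegative Least-Squares Method for Quadratic Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that the nonnegative least-squares method for quadratic programming keeps its own subproblems well conditioned, however degenerate the constraints are. The constraint rows are scaled to norm at most one, and the method is stopped by relative tolerances τ for constraint violation and ζ for infeasibility, where τ ≤ ζ ≤ 1/8. During the first K additions to the working set, every matrix to be factorized then has smallest singular value at least ζτ²/(12√K). This remains true, and the method cannot cycle during these additions, if each step has backward error at most ζτ²/(256K). It follows that, with n variables and Householder QR, O(log(n/τ)) bits suffice for the method to terminate with backward error O(τ), without any condition-number assumption. For adversarial backward errors, small tolerances and K between order log(1/(ζτ)) and order 1/(ζτ), the threshold ζτ²/K is optimal up to a constant factor.**

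***Index Terms*—Optimization algorithms, Numerical algorithms, Predictive control for linear systems**

## I. Introduction

Embedded model predictive control (MPC) requires a quadratic program (QP) to be solved before a deadline and with a fixed word length. For active-set solvers, the deadline can be checked offline by listing the working-set sequences that all possible parameters produce [1][2]. Arnström, Bemporad and Axehill [3] extended this certification to the method of [4], which applies the Lawson–Hanson algorithm [5] to a nonnegative least-squares (NNLS) form of the QP. They proved that it visits the same working sets as a standard active-set method applied to the dual QP.

The two methods do not, however, factorize the same matrices. The dual method uses a finite family of matrices, some of which are singular. The NNLS method appends the parameter-dependent right-hand side to each of them. This removes the singularity, but the matrices now vary continuously with the parameter. We ask how close to singular they can come, and hence how much precision the method needs.

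Numerical failures of the NNLS reduction have been reported [6], and scaling and proximal-point iterations are used to counter them [7][8]. Given bounds on the errors, their effect on a particular MPC problem can be analyzed by partitioning the parameter space [9]. The iteration bounds for the Lawson–Hanson algorithm in [10] assume exact arithmetic and depend on a condition measure of the whole matrix. We know of no earlier bound on the conditioning of its subproblems, and no proof of its termination under rounding, that is free of such a measure.

In this paper we prove both, changing only the stopping tests of the method. The key is an identity that expresses the quadratic form on the current working set through the past steps. When no index is ever removed, it reduces to the classical expansion in conjugate directions [11]. Removals destroy conjugacy, but the identity survives them. A similar theme, that a decreasing residual keeps a basis well conditioned, is known for Krylov methods [12]. In summary, the contributions are a conditioning bound (Theorem 1), a finite-precision guarantee (Theorem 2), and an example showing that the error threshold is sharp in our error model (Theorem 3).

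## II. Problem formulation

After the change of variables used in [3][4], a strictly convex multi-parametric QP takes the form

$$\underset{x}{\text{minimize}}\quad \tfrac12\|x\|^2\qquad\text{subject to}\quad Mx\le d(\theta), \tag{1}$$

where $M\in\mathbb R^{m\times n}$, $d$ is affine, and $\theta$ lies in a polytope $\Theta_0$. We take $M$ and $d=d(\theta)$ as the data, so errors made in forming them are not considered. The associated NNLS problem is to minimize $F(y)$ over $y\ge0$, where

$$F(y)\triangleq\|r(y)\|,\quad r(y)\triangleq Ey+h,\quad E\triangleq\begin{bmatrix}M^T\\ d^T\end{bmatrix},\quad h\triangleq\begin{bmatrix}0\\1\end{bmatrix}. \tag{2}$$

The primal point belonging to $y$ is $x(y)\triangleq-M^Ty/(1+d^Ty)$.

Column $a_i$ of $E$ contains the data of constraint $i$. We assume throughout that $\|a_i\|\le1$. This is achieved by multiplying all constraints by one positive number, which does not affect the choice of indices to add or remove.

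### A. Notation

The norm $\|\cdot\|$ is Euclidean, $[y]_i$ is the $i$th component of $y$, and $e_j$ is the $j$th unit vector. We write $\nu(y)\triangleq1+\|y\|_1$. For an index set $\mathcal W$, let

$$\underline\sigma(\mathcal W)\triangleq\min\{\|Ez\|:\ z\text{ is supported on }\mathcal W,\ \|z\|_1=1\}.$$

Since $\|z\|\le\|z\|_1$, this is a lower bound on the smallest singular value of the columns of $E$ indexed by $\mathcal W$.

### B. Nonnegative least-squares method

Algorithm 1 is the method studied in [3], with relative stopping tests. The tolerances satisfy $0<\tau\le\zeta\le1/8$.

**Algorithm 1** NNLS method for (1)

1. $k\leftarrow1$; $\mathcal W_1\leftarrow\emptyset$; $y_1\leftarrow0$.
2. $y_k^*\leftarrow$ minimizer of $F$ among vectors supported on $\mathcal W_k$.
3. **If** $y_k^*\ge0$, set $\alpha_k\leftarrow1$ and $y_{k+1}\leftarrow y_k^*$.
4. **Else** let $l$ minimize $[y_k]_i/[y_k-y_k^*]_i$ over the indices with $[y_k^*]_i<0$, and let $\alpha_k$ be the minimum. Set $y_{k+1}\leftarrow(1-\alpha_k)y_k+\alpha_ky_k^*$ and $\mathcal W_{k+1}\leftarrow\mathcal W_k\setminus\{l\}$.
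5. **If** $F(y_{k+1})\le\zeta\nu(y_{k+1})$, **return** "infeasible".
6. **If** $y_k^*\ge0$, set $w\leftarrow E^Tr(y_{k+1})$. If $[w]_i\ge-\tau F(y_{k+1})$ for all $i\notin\mathcal W_k$, **return** $y_{k+1}$. Otherwise set $\mathcal W_{k+1}\leftarrow\mathcal W_k\cup\{j\}$, where $j\notin\mathcal W_k$ minimizes $[w]_j$.
7. $k\leftarrow k+1$; **go to** Line 2.

In exact arithmetic, the working-set sequence is an initial part of the sequence that [3] certifies for zero tolerance.

### C. Error model

We call an execution a *$u$-run* if it satisfies the following conditions.

- **(E1)** Each $y_k^*$ minimizes $\tilde F(y)=\|\tilde Ey+\tilde h\|$ among vectors supported on $\mathcal W_k$. The vector $\tilde h$ and the columns of $\tilde E$ are within distance $u$ of $h$ and the columns of $E$. They may change arbitrarily between iterations.
- **(E2)** In Line 4, $[y_k^*]_l<0$, $\alpha_k\in[0,1]$, and $y_{k+1}\ge0$ is supported on $\mathcal W_{k+1}$. Moreover, $\|y_{k+1}-(1-\alpha_k)y_k-\alpha_ky_k^*\|_1\le u(\nu(y_k)+\nu(y_{k+1}))$.
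- **(E3)** The tests are correct up to a factor two. An iterate that passes Line 5 without stopping has $F\ge\zeta\nu$, and an added index has $[w]_j\le-\tau F$. If the run stops, the corresponding test holds with $2\zeta$ or $2\tau$. Here $F$, $\nu$ and $w$ denote exact values.

Exact arithmetic gives a $0$-run. In Sections III and IV we fix an integer $K\ge1$ and assume

$$u\le\frac{\zeta\tau^2}{256K},\qquad\text{that is,}\qquad \delta\triangleq\frac u\zeta\le\frac{\tau^2}{256K}. \tag{3}$$

Two facts will be used repeatedly. First, $|\tilde F(y)-F(y)|\le u\nu(y)$ for all $y$. Second, $u\nu(y)\le\delta F(y)$ for every iterate that passes Line 5.

*Remark 1:* Barring underflow and overflow, floating-point arithmetic with unit roundoff $\epsilon_{\rm mach}$ fits this model with $u=O(n^2\epsilon_{\rm mach})$. For a $p\times q$ least-squares problem of full column rank, Householder QR returns the exact solution of a problem whose columns and right-hand side have relative perturbations $O(pq\,\epsilon_{\rm mach})$ [13, Thm. 20.3]. This gives (E1), and Lemma 4 below supplies the rank condition. Condition (E2) holds if component $l$ and any negative components are set to zero. The errors in $r$ and $w$ are $O(u\nu)$, so under (3) the thresholds $1.5\zeta$ and $1.5\tau$ give (E3).

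## III. Properties of the NNLS algorithm

An iterate produced by Line 3 is called *accepted*. *Round $t$* consists of the iterations that follow the $t$th addition, up to the next accepted iterate. We denote the added index by $j_t$, the accepted iterate by $v_t$ and its working set by $\mathcal V_t$, and put $\rho_t\triangleq F(v_t)$. Thus $v_0=0$, $\mathcal V_0=\emptyset$, $\rho_0=1$ and $\mathcal V_t\subseteq\mathcal V_{t-1}\cup\{j_t\}$.

Round $t$ is *regular* if it is completed, $v_t$ passes Line 5, and

$$[v_t]_{j_t}>0,\qquad \rho_t\le(1-\tau^2/4)\rho_{t-1}. \tag{4}$$

The analysis is an induction. Regular rounds produce a well-conditioned working set, and a well-conditioned working set makes the next round regular.

### A. Least-squares subproblems

We first bound how far an accepted iterate is from being stationary.

*Lemma 1:* Let $v$ be an accepted iterate that passes Line 5, with working set $\mathcal V$ and $\rho=F(v)$. For every $z$ supported on $\mathcal V$,

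$$|r(v)^TEz|\le\rho\,(2u\|z\|_1+\delta\|Ez\|).$$

*Proof:* Let $\tilde r=\tilde Ev+\tilde h$ be the residual in (E1). Then $\|\tilde r-r(v)\|\le u\nu(v)\le\delta\rho$, so $\|\tilde r\|\le2\rho$. Optimality gives $\tilde r^T\tilde Ez=0$, and hence $|\tilde r^TEz|\le2\rho u\|z\|_1$. Replacing $\tilde r$ by $r(v)$ adds at most $\delta\rho\|Ez\|$. ∎

### B. Accepted working sets

The next identity holds however many indices have been removed.

*Lemma 2:* Let rounds $1,\dots,t$ be regular and let $z$ be supported on $\mathcal V_t$. There are scalars $c_s$ and vectors $z_s$ supported on $\mathcal V_s$ such that $z_0=0$, $z_t=z$ and

$$z_s=z_{s-1}+c_s(v_s-v_{s-1}). \tag{5}$$

With $g_s\triangleq r(v_s)^TEz_s$,

$$\|Ez\|^2=\sum_{s=1}^tc_s^2(\rho_{s-1}^2-\rho_s^2)+2\sum_{s=1}^tc_s(g_s-g_{s-1}). \tag{6}$$

*Proof:* Going backwards from $z_t=z$, put $c_s=[z_s]_{j_s}/[v_s]_{j_s}$ and define $z_{s-1}$ by (5). This vector is supported on $\mathcal V_{s-1}\cup\{j_s\}$. Its component $j_s$ vanishes because $[v_{s-1}]_{j_s}=0$. Hence it is supported on $\mathcal V_{s-1}$, and in particular $z_0=0$.

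Since $E(v_s-v_{s-1})=r(v_s)-r(v_{s-1})$, equation (5) gives

$$Ez_s-c_sr(v_s)=Ez_{s-1}-c_sr(v_{s-1}).$$

Taking squared norms and summing over $s$ yields (6). ∎

In exact arithmetic every $g_s$ is zero, and (6) is a sum of squares. Under (3), the second sum is too small to cancel the first.

*Lemma 3:* If rounds $1,\dots,t$ are regular and $1\le t\le K$, then $\underline\sigma(\mathcal V_t)\ge\zeta\tau/(6\sqrt t)$.

*Proof:* In Lemma 2, let $T=\sum_s|c_s|\rho_{s-1}$. The $\rho_s$ decrease and $\|v_s\|_1\le\rho_s/\zeta$. Therefore (5) gives

$$\|z_s\|_1\le2T/\zeta,\qquad\|Ez_s\|\le2T$$

for all $s$. By Lemma 1, $|g_s|\le6\delta T\rho_s$, so the last term of (6) is at least $-24\delta T^2$. By (4) and the Cauchy–Schwarz inequality, the first sum is at least $\tau^2T^2/(4t)$. Since $24\delta\le\tau^2/(8t)$,

$$\|Ez\|^2\ge\frac{\tau^2T^2}{8t}\ge\frac{\zeta^2\tau^2}{32t}\|z\|_1^2.\qquad∎$$

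### C. Adding an index

In this subsection, rounds $1,\dots,t$ are regular with $0\le t\le K$. We write $v,\mathcal V,\rho$ for $v_t,\mathcal V_t,\rho_t$, and put $\beta\triangleq\tau/40$. Lemma 3, (3) and Lemma 1 give, for $z$ supported on $\mathcal V$,

$$u\|z\|_1\le\beta\|Ez\|,\qquad|r(v)^TEz|\le3\beta\rho\|Ez\|. \tag{7}$$

*Lemma 4:* If $j$ is added to $\mathcal V$, then $\underline\sigma(\mathcal V\cup\{j\})\ge\zeta\tau^2/(12\sqrt K)$.

*Proof:* Let $z=z^\circ+ce_j$ with $z^\circ$ supported on $\mathcal V$, and put $N=\|Ez\|$. Then $\|Ez^\circ\|\le N+|c|$. By (E3) and (7),

$$\tau\rho|c|\le|c\,r(v)^Ta_j|\le\rho N+3\beta\rho(N+|c|),$$

so $|c|\le1.1N/\tau$. With $\sigma_0=\zeta\tau/(6\sqrt K)$, Lemma 3 gives

$$\|z\|_1\le(N+|c|)/\sigma_0+|c|\le2N/(\sigma_0\tau).\qquad∎$$

Next we show that no admissible perturbation can make the old working set look much better than it is.

*Lemma 5:* Every $p$ supported on $\mathcal V$ satisfies $F(p)-u\nu(p)>(1-\tau^2/5)\rho$.

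*Proof:* Let $X=\|E(p-v)\|/\rho$. By (7),

$$F(p)^2\ge\rho^2(1-6\beta X+X^2),\qquad u\nu(p)\le\rho(\delta+\beta X).$$

If the claim fails, then $F(p)\le\rho(1-\tau^2/6+\beta X)$. Squaring gives

$$1-6\beta X+X^2\le1-\tau^2/6+2\beta X+\beta^2X^2.$$

Hence $\tau^2/6\le8\beta X-X^2/2\le32\beta^2=\tau^2/50$, a contradiction. ∎

### D. Removing indices

The main danger under rounding is that the index just added receives a negative coefficient and is removed again. The following lemma excludes this.

*Lemma 6:* Let rounds $1,\dots,t-1$ be regular, let $t\le K$, and let $j=j_t$ be added. Then $[y_k^*]_j>0$ in every iteration of round $t$. Either the run stops in Line 5 during this round, or the round is regular.

*Proof:* Write $v=v_{t-1}$ and $\rho=\rho_{t-1}\le1$. Number the iterations of the round from $k=0$, so that $y_0=v$. As long as $j$ stays in the working set, only elements of $\mathcal V_{t-1}$ are removed. There are at most $t-1$ of them, so $k\le K-1$.

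We compare the iterates with a coordinate step, of the kind taken explicitly in [10]. Define, for the analysis only,

$$p_0=v+\tau\rho e_j,\qquad p_{k+1}=y_{k+1}+(1-\alpha_k)(p_k-y_k).$$

Then $p_k-y_k$ is a multiple of $e_j$ with coefficient in $[0,1]$. Hence $[p_k]_j\ge0$ and $\nu(p_k)\le2\nu(y_k)$. We prove by induction that $j\in\mathcal W_k$ and

$$F(y_k)\le\Big(\frac{1+4\delta}{1-4\delta}\Big)^k\rho,\qquad F(p_k)\le(1-\tau^2/2+16k\delta)\rho. \tag{8}$$

For $k\le K$, the two bounds are at most $2\rho$ and $(1-\tau^2/4)\rho$, by (3). They hold for $k=0$, since $a_j^Tr(v)\le-\tau\rho$ gives $F(p_0)^2\le(1-\tau^2)\rho^2$.

Let $\tilde F$ be the perturbed objective of iteration $k$. It is convex, and $y_k^*$ minimizes it among vectors supported on $\mathcal W_k$. Thus $\tilde F\le\tilde F(p_k)$ on the segment from $p_k$ to $y_k^*$.

Suppose that $[y_k^*]_j\le0$. The segment then contains a point $p$ with $[p]_j=0$, which is supported on $\mathcal V_{t-1}$. It satisfies

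$$F(p)-u\nu(p)\le\tilde F(p)\le F(p_k)+u\nu(p_k)\le(1-\tau^2/4+4\delta)\rho.$$

This contradicts Lemma 5. So $[y_k^*]_j>0$, and $j$ is not removed.

The point $p_{k+1}$ differs from $(1-\alpha_k)p_k+\alpha_ky_k^*$ exactly by the error in (E2), which is zero for an accepted iterate. The columns of $\tilde E$ have norm at most $2$. Passing from $F$ to $\tilde F$ and back therefore gives

$$F(p_{k+1})\le F(p_k)+4u\big(\nu(y_k)+\nu(y_{k+1})\big).$$

The same argument gives this inequality with $y$ in place of $p$. Unless the run stops in Line 5, the last term is at most $4\delta(F(y_k)+F(y_{k+1}))$. This proves the first bound in (8) for $k+1$. The last term is then at most $16\delta\rho$, which proves the second.

In the final iteration of the round, $\alpha_k=1$ and $p_{k+1}=y_k^*=v_t$. This gives (4). ∎

## IV. Certification of conditioning and precision

We now collect the results of Section III. They hold for all data with $\|a_i\|\le1$, and hence for all parameters at once.

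*Theorem 1:* Let $0<\tau\le\zeta\le1/8$ and $u\le\zeta\tau^2/(256K)$. In every $u$-run, the following hold before the $(K+1)$th addition.

1) Every working set satisfies $\underline\sigma(\mathcal W_k)\ge\zeta\tau^2/(12\sqrt K)>u$. In particular, all subproblems have full column rank, with or without the perturbations.
2) If $v_t$ passes Line 5, then $\underline\sigma(\mathcal V_t)\ge\zeta\tau/(6\sqrt t)$, and $\mathcal V_t$ differs from $\mathcal V_0,\dots,\mathcal V_{t-1}$.
3) No index is removed in the round that follows its addition.

*Proof:* By induction, Lemma 6 shows that each of the first $K$ rounds is regular unless the run stops, and it gives 3). Every working set of round $t$ is contained in $\mathcal V_{t-1}\cup\{j_t\}$, so Lemma 4 gives 1). Lemma 3 gives the bound in 2). If $\mathcal V_t=\mathcal V_s$ with $s<t$, then $v_t$ is supported on $\mathcal V_s$ and $F(v_t)\le(1-\tau^2/4)\rho_s$. This contradicts Lemma 5. ∎

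*Remark 2:* Statement 1) fails for the equivalent dual method of [3], which uses the rows of $M$ alone. For the constraints $x_1/2\ge1/4$ and $(x_1+\epsilon x_2)/8\ge1/8$ and small tolerances, both methods add the first constraint and then the second. The two rows of $M$ have a singular value of at most $\epsilon/8$, and $\epsilon>0$ can be arbitrarily small.

*Theorem 2:* Under the assumptions of Theorem 1, let

$$K=\min\{2^m,\ \lfloor4\tau^{-2}\ln(1/\zeta)\rfloor+1\}.$$

Then every $u$-run stops within $2K+1$ iterations.

1) If it returns $y$, then $x(y)$ is the exact solution of a problem (1) in which each $a_i$ is changed by at most $2\tau$.
2) If it returns "infeasible", then its last iterate is an exact Farkas certificate for a problem (1) in which each $a_i$ is changed by at most $6\zeta$.

*Proof:* Suppose that there is a $(K+1)$th addition. Then rounds $1,\dots,K$ are regular. The sets $\mathcal V_0,\dots,\mathcal V_K$ are distinct, so $K<2^m$. Also $\zeta\le\rho_K\le e^{-K\tau^2/4}$. Together these contradict the choice of $K$. There are no more removals than additions, which gives the iteration bound.

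1) Write $r=r(y)$, $\rho=\|r\|\in[\zeta,1]$, and $\sigma=1+d^Ty=\rho^2-r^TEy$. Since $\|Ey\|\le2$, Lemma 1 gives $|r^TEy|\le4\delta\rho<\rho^2$. Hence $\sigma>0$ and $r=\sigma(-x,1)$, where $x=x(y)$.

For $i$ in the working set, Lemma 1 gives $|[w]_i|\le(2u+\delta)\rho\le2\tau\rho$. For the other indices, $[w]_i\ge-2\tau\rho$ by (E3). Replace $a_i$ by $a_i-[w]_i\,r/\rho^2$ whenever $i$ is in the working set or $[w]_i<0$. Each change has norm at most $2\tau$.

The new data satisfy $\hat a_i^Tr=\sigma[\hat d-\hat Mx]_i\ge0$, with equality on the working set. Moreover,

$$\hat Ey=Ey-(r^TEy)\,r/\rho^2=(\sigma/\rho^2)\,r-h,$$

so $\hat M^Ty=-(\sigma^2/\rho^2)x$. Thus $x$ and $\lambda=\rho^2y/\sigma^2\ge0$ satisfy the KKT conditions.

2) Here $y\ge0$ and $1-\|y\|_1\le F(y)\le2\zeta\nu(y)$. Hence $\|y\|_1\ge1/2$ and $F(y)\le6\zeta\|y\|_1$. Subtracting $r(y)/\|y\|_1$ from every column gives $\hat Ey=-h$, that is, $\hat M^Ty=0$ and $\hat d^Ty=-1$. ∎

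For $\zeta=\tau$, the condition $u\le\tau^5/(1280\ln(1/\tau))$ is sufficient. By Remark 1, a significand of

$$5\log_2(1/\tau)+\log_2\ln(1/\tau)+2\log_2n+O(1)$$

bits therefore guarantees termination with backward error at most $6\tau$, whatever the number of constraints.

*Remark 3:* The infeasibility exit can be excluded offline by a vertex test like that of [3, Lemma 1]. Suppose that for each vertex of $\Theta_0$, some $x$ with $\|x\|\le R$ satisfies all constraints with slack at least $s\in(0,1]$. By convexity, such an $x$ exists for every $\theta\in\Theta_0$. For $y\ge0$,

$$\sqrt{1+R^2}\,F(y)\ge1+y^T(d-Mx)\ge s\,\nu(y).$$

So the run never stops in Line 5 if $2\zeta<s/\sqrt{1+R^2}$.

*Remark 4:* For $u=0$, the iteration bound certified in [3] can be used as $K$ in Theorem 1. The complexity certificate then also bounds the conditioning of every subproblem on $\Theta_0$. For $u>0$, we do not claim that the run follows the certified sequence or has the certified length.

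## V. Worst-case example

The factor $K$ in (3) could appear to be an artifact of the proof. The following example shows that it is needed, as are the powers of $\zeta$ and $\tau$.

*Theorem 3:* There is an absolute constant $C$ with the following property. Let $0<\tau\le\zeta\le1/2500$ and

$$4\log_2\frac1{\zeta\tau}\le K\le\frac{10^{-5}}{\zeta\tau}.$$

Then there are two feasible problems (1), each with at most $K$ constraints and with $\|a_i\|\le1$, such that:

1) On the first, the exact run reaches within $K$ additions an accepted working set whose smallest singular value is at most $C\zeta\tau/\sqrt K$.
2) On the second, a $u$-run with $u\le C\zeta\tau^2/K$ enters an infinite cycle within $K$ additions. Its only errors are perturbations of one entry of $d$ in Line 2.

*Proof:* **Data.** Put

$$D=\frac1{500\zeta},\qquad\xi=500\tau,\qquad a=\frac\xi D,\qquad L=\lfloor K/4\rfloor,\qquad G=\lfloor\log_2(1/a)\rfloor.$$

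Then $D\ge1$, $\xi\le1/5$, $D\xi\le1$, $L\xi\le D$ and $L\ge K/5\ge2$. Let $N=G+L-1$ and

$$(T_0,\dots,T_N)=a^2\big(2^G,2^{G-1},\dots,1,\tfrac12,\tfrac13,\dots,\tfrac1L\big).$$

For $1\le t\le N$, define

$$q_t=(-1)^{t+1}\sqrt{T_{t-1}-T_t},\qquad\xi_t=DT_t/|q_t|.$$

Then $q_t^2\le T_t$. Also, $\xi_t^2=D^2T_t$ for $t\le G$, and $\xi_{G+i}^2=\xi^2i/(i+1)$ for $i\ge1$. Since $a/2<T_0\le a$,

$$\xi_t\ge\max\{D|q_t|,\ \xi/\sqrt2\},\qquad\sum_t\xi_t^2\le D^2T_0+L\xi^2\le2D\xi. \tag{9}$$

Take $q_*=\sqrt{T_N}$ for the first problem and $q_*=|q_N|$ for the second. Put $\varpi=T_N-q_*^2\in[0,T_N]$ and

$$S_t=q_*^2+\sum_{j>t}q_j^2=T_t-\varpi.$$

Let $\ell_t=2D$ for even $t$ and $\ell_t=D$ for odd $t$. Choose $\xi/4>\pi_1>\dots>\pi_N>\xi/8$, and put $\omega_t=\pi_t/\xi_t$.

The variables are $x_0$, $x_*$, and $x_t,x_t'$ for $1\le t\le N$. The constraints are

$$\begin{aligned}
\mathrm O:&\quad x_0\ge1,\\
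\mathrm A:&\quad -x_0+q_*x_*+\textstyle\sum_tq_tx_t\ge-1+2DS_0,\\
\mathrm P_t:&\quad \omega_tx_t'\ge\omega_t\xi_t,\\
\mathrm B_t:&\quad 2\omega_t(x_t-2x_t')\ge2\omega_t(q_t\ell_{t-1}-\xi_t).
\end{aligned}$$

There are $2N+2\le K$ constraints. Their normals are linearly independent, so the problem is feasible. Each row, including its right-hand side, has norm at most $2$. We obtain $[M\ d]$ by multiplying all rows by $-1/2$. Unless stated otherwise, violations and multipliers refer to the rows as displayed.

**Subproblems.** Consider the working set $\{\mathrm O,\mathrm A,\mathrm P_1,\mathrm B_1,\dots,\mathrm P_t,\mathrm B_t\}$, with the right-hand side of A increased by $\eta$. Let $\ell$ be the multiplier of A. The minimum-norm point at which these constraints are tight has $x_0=1$, $x_*=q_*\ell$ and

$$(x_j,x_j')=\begin{cases}(q_j\ell_{j-1}+\xi_j,\ \xi_j),&j\le t,\\(q_j\ell,\ 0),&j>t.\end{cases}$$

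The value of $\ell$ is determined by

$$\sum_{j\le t}q_j(q_j\ell_{j-1}+\xi_j)+S_t\ell=2DS_0+\eta. \tag{10}$$

With $\mu_j=\xi_j+q_j(\ell_{j-1}-\ell)$, the multipliers of O, $\mathrm B_j$ and $\mathrm P_j$ are $1+\ell$, $\mu_j/(2\omega_j)$ and $(\xi_j+2\mu_j)/\omega_j$. Adding $\mathrm P_{t+1}$ only sets $x_{t+1}'=\xi_{t+1}$, with multiplier $\xi_{t+1}/\omega_{t+1}$. For linearly independent normals, the solution in Line 2 is the multiplier vector of (1) times $\sigma=1/(1+\|x\|^2)$; see [3, (13)–(14)].

Let $\eta_t$ be the value of $\eta$ for which (10) gives $\ell=\ell_t$. Then $\eta_0=0$ and

$$\eta_t-\eta_{t-1}=q_t\xi_t+S_t(\ell_t-\ell_{t-1})=(-1)^{t+1}D\varpi,$$

so $\eta_t\in\{0,D\varpi\}$. We use the error $\eta_t$ after the additions of $\mathrm B_t$ and $\mathrm P_{t+1}$, and no error before $\mathrm B_1$ is added.

For $\ell\in\{D,2D\}$ we have $\mu_j\in\{\xi_j,\ \xi_j+D|q_j|\}$, so all multipliers are positive and the iterates are accepted. By (9), $\|x\|^2\le2+10\sum_j\xi_j^2\le22$, and the multipliers sum to at most

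$$1+4D+48\sum_j\xi_j^2/\xi\le101D.$$

**Order of additions.** Constraint O is the most violated at the origin. After it is added, A is violated by $2DS_0>\xi/2$, and every other constraint by at most $2\pi_1<\xi/2$. So A is added next.

At the later accepted iterates, the residual for the true data is $r=\sigma(-x,1+\vartheta)$, where $0\le\vartheta=\eta\ell\le2\xi^2/L\le1/25$. Line 6 therefore ranks the constraints by their violation at $x$ plus $\vartheta$ times their right-hand side. For constraints outside the working set, this score is:

- $(1+\vartheta)\pi_j$ for $\mathrm P_j$;
- at most $6\vartheta\pi_j$ for $\mathrm B_j$, before $\mathrm P_j$ is added;
- at least $(2-6\vartheta)\pi_j$ for $\mathrm B_j$, just after $\mathrm P_j$ is added.

The order of additions is thus $\mathrm O,\mathrm A,\mathrm P_1,\mathrm B_1,\dots,\mathrm P_N,\mathrm B_N$.

Halving the rows halves the scores and doubles the multipliers. Since $F\le5\sigma$, each added index has $-[w]_j/F\ge\xi/80>2\tau$. Also, $\nu/F\le5+202D<1/(2\zeta)$. So no stopping test intervenes.

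**First problem.** Here $\varpi=0$, so the run is exact, and it ends with all constraints in the working set. There is a combination $z$ of the rows of $M$, with coefficient of modulus $2$ on A, that equals $q_*$ times the unit vector of $x_*$. All constraints are tight, so $d^Tz=x^TM^Tz$. Hence $\|z\|\ge2$ and $\|Ez\|\le5q_*=5a/\sqrt L$, which proves 1).

**Second problem.** After $\mathrm B_N$ is added, use the error $\eta=\eta_{N-1}+3q_N\xi_N$ in place of $\eta_N$. Since $S_N=q_N^2$, equation (10) gives $\ell-\ell_{N-1}=2\xi_N/q_N$, and hence $\mu_N=-\xi_N<0$.

In the current iterate, the component of $\mathrm B_N$ is zero and all others are positive. Line 4 therefore removes $\mathrm B_N$ with step length zero. Repeating the last two errors makes the algorithm add and remove $\mathrm B_N$ forever. All errors satisfy $|\eta|\le4DT_N=4\xi^2/(DL)$, which is at most an absolute constant times $\zeta\tau^2/K$. ∎

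Taking $\zeta=\tau$ small and $K=\lfloor10^{-5}\tau^{-2}\rfloor$ shows that errors of order $\tau^5$ can cause cycling. The dimension-free condition on $u$ stated after Theorem 2 is thus optimal up to a factor of order $\ln(1/\tau)$.

*Remark 5:* The implementation in [5] rejects an added index whose coefficient is not positive, and then tries another one. In the example there is no other index, so this safeguard would stop at a point that fails the tolerance. Theorem 3 concerns the model (E1)–(E3). It does not assert that a particular floating-point code commits these errors.

## VI. Conclusion

With normalized constraints and relative stopping tests, the NNLS method only factorizes matrices whose conditioning is bounded in terms of its tolerances and its number of additions. The property persists under backward errors of order $\zeta\tau^2/K$, which yields termination and a backward error bound without any assumption on the conditioning of the constraints. In the error model and parameter range of Theorem 3, this order cannot be improved. It remains open to find the corresponding threshold for implementations that update an $LDL^T$ factorization of the normal equations, as in [4][8], since these need not satisfy (E1).
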